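# Beyond the Minimum Slope: The Polynomial-Time Regret of Generalized Linear Contextual Bandits for Every Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Rakhlin (2020) reduce contextual bandits to online square loss regression, and show that a suitable oracle makes the reduction statistically optimal. We ask how far their guarantees for generalized linear models can be improved in polynomial time, and answer the question link by link. We introduce the *plateau profile* of a monotone link, give efficient algorithms whose performance is governed by it, and prove corresponding lower bounds assuming the hardness of learning parity with noise. In low dimension, and with noise of constant size, this determines the optimal polynomial-time exponents for every link and every number of actions. Regression depends on the plateaus in both directions, but bandit regret depends on only one direction. In particular, every convex link admits efficient $\sqrt T$ regret, including links for which no efficient oracle lets the square loss reduction certify a smaller exponent than $3/4$.

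## 1 Introduction

The SquareCB algorithm of Foster and Rakhlin (2020) converts an online regression oracle with cumulative squared error $\mathrm{Reg}_{\mathsf{Sq}}$ into a $K$-action contextual bandit algorithm with regret $O(\sqrt{KT\,\mathrm{Reg}_{\mathsf{Sq}}})$. The purpose of the reduction is computational, but the oracle used to prove it optimal runs exponential weights over a cover. One would like to know what remains of optimality when the oracle must be efficient too.

Their treatment of generalized linear models brings this question into focus. For a link whose slope lies between $1/\kappa$ and $1$, it offers three guarantees.

1. Exponential weights gives regret $\widetilde O(\sqrt{dKT})$, in exponential time.
2. GLMtron gives $\widetilde O(\sqrt K\,T^{3/4})$, efficiently.
3. A Newton variant of GLMtron gives $\widetilde O(\kappa\sqrt{dKT})$, efficiently.

The efficient bounds see the link only through its minimum slope. They treat $z^3$, $\max\{z,0\}$ and $\min\{z,0\}$ alike, and the last two even define the same regression problem up to reflection. We show that these three links all behave differently, and we identify the quantity that replaces the minimum slope.

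### 1.1 Setup

Fix $T\ge4$ and $2\le d,K\le T$. A *link* is a known, non-decreasing, $T$-Lipschitz function $\sigma:[-1,1]\to[\frac14,\frac34]$ with $\sigma(1)-\sigma(-1)\ge T^{-1/2}$. It may depend on $T$. Keeping the range away from $0$ and $1$ leaves room for noise of constant size at every mean.

In round $t$, an adaptive adversary presents features $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$. The learner picks an action $a_t$ and observes a loss $y_t\in[0,1]$ with conditional mean $f^\star_{t,a_t}$, where
$$f^\star_{t,a}=\sigma(\langle\theta^\star,x_{t,a}\rangle),\qquad \|x_{t,a}\|_2\le1,\quad\|\theta^\star\|_2\le\sqrt d,\quad|\langle\theta^\star,x_{t,a}\rangle|\le1 .$$
In online regression there is a single feature per round, and the learner predicts $\widehat y_t$ before seeing $y_t$. We measure performance by
$$\mathrm{Reg}_{\mathsf{CB}}=\mathbb E\sum_{t=1}^T\big(f^\star_{t,a_t}-\min_af^\star_{t,a}\big),\qquad \mathrm{Reg}_{\mathsf{Sq}}=\mathbb E\sum_{t=1}^T(\widehat y_t-f^\star_t)^2 .$$
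Either oracle condition of Foster and Rakhlin (their Assumptions 2a and 2b) bounds the second quantity, so our lower bounds apply to both.

### 1.2 Contributions

Our results are stated in terms of the following notion.

**Definition 1 (Plateau profile).** Let $R\ge2$ and $\varepsilon\ge0$. A pair $(v,u)\in[-1,1]^2$ is an *$\varepsilon$-plateau* if
$$\Big|\sigma\Big(v+\frac{u-v}{R}\Big)-\sigma(v)\Big|\le\varepsilon .$$
Its *height* is $|\sigma(u)-\sigma(v)|$, and it is *descending* if $u\le v$. We write $\Delta_R(\varepsilon)$ for the largest height of an $\varepsilon$-plateau, and $\Delta^\downarrow_R(\varepsilon)$ for the largest height of a descending one.

The profile records how much the link can change along an interval whose first $1/R$ fraction is flat to within $\varepsilon$. Define
$$\Psi_R=\sup_{T^{-1/2}\le\varepsilon\le1}\frac{\Delta_R(\varepsilon)}{\varepsilon},\qquad 
\Phi_R=\sup_{T^{-1/2}\le\varepsilon\le1}\min\Big\{\frac{\Delta^\downarrow_R(\varepsilon)}{\varepsilon^2},\;KT\varepsilon,\;T\Delta_R^\downarrow(\varepsilon)\Big\}.$$

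**Theorems 1–3 (informal).** *For every link, polynomial-time algorithms achieve*
$$\mathrm{Reg}_{\mathsf{Sq}}\le\widetilde O(d^2)\,\Psi_R\quad\text{and}\quad\mathrm{Reg}_{\mathsf{CB}}\le\widetilde O(d^2)\,\Phi_R,\qquad R=\widetilde O(d).$$
*If learning parity with noise (LPN) is nearly exponentially hard, then for every link and every $\delta>0$, polynomial-time algorithms cannot beat $T^{-\delta}\Psi_R$ or $T^{-\delta}\Phi_R$ in dimension $R^{(\log T)^\delta}$.*

Three consequences stand out.

- **Fast rates need no lower bound on the slope.** For $\mathrm{sign}(z)|z|^m$ with any fixed real $m\ge1$, an efficient oracle has error $\mathrm{poly}(d,\log T)$.
- **The square loss reduction is not universal in polynomial time.** For $\max\{z,0\}$, efficient regret $\widetilde O(d^3\sqrt T)$ is possible. Yet every efficient oracle has error $T^{1/2-o(1)}$, so the SquareCB guarantee is at best $T^{3/4-o(1)}$.
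- **Regression rates do not determine bandit rates.** Section 2.3 gives three links with the same $\kappa$, the same optimal polynomial-time regression rate, and three different bandit rates.

### 1.3 Related work

**Generalized linear bandits.** Regret bounds linear in $\kappa$ are due to Filippi et al. (2010), Li et al. (2017) and, with online Newton updates, Jun et al. (2017). Faury et al. (2020) and Zhang et al. (2025) remove $\kappa$ from the leading term for self-concordant links. They use the fact that in an exponential family the noise variance is proportional to the slope, which we do not assume. A recent preprint (arXiv:2612.30368) allows the slope to vanish under a polynomial secant condition, at the price of a larger regret exponent. The $T^{2/3}$ lower bound of Dey et al. (2026) is statistical and concerns unknown links. We know of no earlier link-by-link characterization of efficient regret.

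**Computational lower bounds.** The closest result is the statistical query lower bound of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis (2023) for halfspaces with random label noise. From it we take the idea of hiding a rare halfspace that has little low-degree Fourier mass. Cryptographic lower bounds for Massart halfspaces (Diakonikolas et al., 2022) and agnostic ReLU regression (Diakonikolas, Kane and Ren, 2023) do not give a well-specified model with a prescribed link. Our encoding of LPN combines the Vandermonde gadget of Jain et al. (2024) with the blockwise one-hot gadget described by Bangachev et al. (2024).

**Second-order updates.** Our oracle descends from GLMtron (Kakade et al., 2011) and Online Newton Step (Hazan et al., 2007). Measuring curvature at the scale of the current confidence ellipsoid follows Lattimore and György (2023).

### 1.4 Additional notation

We write $\|x\|_H^2=x^\top Hx$. Logarithms are natural unless marked, and $\widetilde O$ hides powers of $\log T$. We extend $\sigma$ to $\mathbb R$ by making it constant on each side of $[-1,1]$. For a binary vector $c$, $|c|$ is its Hamming weight.

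## 2 The algorithms

Throughout this section,
$$\Lambda=1+4d\log(1+2dT^5),\qquad R=8\Lambda,\qquad\lambda=192\log T .$$

### 2.1 An online regression oracle

The oracle replaces the derivative of the link by its increment $D$ over the central $1/R$ fraction of the current confidence interval. This increment sets both the curvature and the step size. The oracle also accepts a weight $\omega_t\in[0,1]$, chosen before $y_t$ is seen, with which the caller can ask for extra accuracy on selected rounds.

**Algorithm 1 (Secantron).** Start from $\theta_1=0$ and $H_1=I/(4d)$. In round $t$:

1. Let $\bar\theta_t$ be the $\|\cdot\|_{H_t}$-projection of $\theta_t$ onto $\{\theta:|\langle\theta,x_{t,a}\rangle|\le1\text{ for all }a\}$.
2. For each action $a$, put $z=\langle\bar\theta_t,x_{t,a}\rangle$ and $w=w_{t,a}=\max\{\|x_{t,a}\|_{H_t^{-1}},T^{-2}\}$. Output
$$\widehat y_{t,a}=\frac{\sigma(z+\frac wR)+\sigma(z-\frac wR)}2,\qquad D_{t,a}=\sigma(z+\tfrac wR)-\sigma(z-\tfrac wR),\qquad \underline y_{t,a}=\sigma(z-w).$$
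3. Receive $a_t$ and $\omega_t$, and then $y_t$. Drop the index $a_t$ from the notation, and put $\tilde x_t=x_t/w_t$ and $\eta_t=(D_t/\Lambda+\omega_t)/\lambda$.
4. Update
$$H_{t+1}=H_t+\tfrac12\eta_tD_t\,\tilde x_t\tilde x_t^\top,\qquad\theta_{t+1}=\bar\theta_t+\eta_t(y_t-\widehat y_t)H_{t+1}^{-1}\tilde x_t .$$

**Theorem 1.** *For every link, Secantron with $\omega_t=T^{-1/2}$ has $\mathrm{Reg}_{\mathsf{Sq}}\le O(d^2\log^3T)\cdot\Psi_R$.*

### 2.2 The bandit algorithm

An action with a large increment $D$ cannot be played often, because each play shrinks the ellipsoid. We can therefore afford to be optimistic about it. Actions with a small increment are scored greedily and explored at random.

**Algorithm 2 (PlateauCB).** The parameter is $\varepsilon\in[T^{-1/2},1]$. Put $p=1/(T\varepsilon^2)$. In round $t$:

1. Query Secantron. Set $g_{t,a}=\underline y_{t,a}$ if $D_{t,a}>\varepsilon$, and $g_{t,a}=\widehat y_{t,a}$ otherwise.
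2. Let $b_t\in\arg\min_ag_{t,a}$, let $g_t=g_{t,b_t}$, and let $S_t=\{a:\underline y_{t,a}<g_t\}$.
3. Independently draw $\chi_t\sim\mathrm{Ber}(p)$ and a uniform action $A_t$. Play $A_t$ if $\chi_t=1$ and $A_t\in S_t$. Otherwise play $b_t$.
4. Update Secantron with $\omega_t=\frac12\big(T^{-1/2}+\varepsilon\chi_t/\sqrt\lambda\big)$.

**Theorem 2.** *For every link there is a choice of $\varepsilon$, depending only on $(\sigma,d,K,T)$, for which PlateauCB has $\mathrm{Reg}_{\mathsf{CB}}\le O(d^2\log^3T)\cdot\Phi_R$.*

Both theorems are unconditional. A round costs one convex quadratic program, $O(K)$ evaluations of $\sigma$, and $O(Kd^2)$ further operations. Only $O(d^2)$ numbers are kept between rounds.

Theorem 2 is one-sided for the following reason. Whatever the link, Secantron's total *absolute* error on the played actions is $\widetilde O(d\sqrt T)$. Actions that are worse than predicted therefore cost little. The expensive errors concern unplayed actions that are better than predicted, and these are controlled by descending plateaus.

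### 2.3 Examples and applications

**Proposition 1.** *Rescale each link below affinely onto $[\frac14,\frac34]$. Let $m\ge1$ be fixed and let $3\le\kappa\le T$. For the piecewise linear links, also allow $\kappa=\infty$. For any $R\to\infty$ with $R=T^{o(1)}$, the following values hold up to factors $T^{o(1)}$.*

| Link | Regression, $\Psi_R$ | Bandits, $\Phi_R$ |
|---|---|---|
| $\mathrm{sign}(z)\lvert z\rvert^m$ | $1$ | $\sqrt T$ |
| $\max\{z,z/\kappa\}$ | $\min\{\kappa,\sqrt T\}$ | $\sqrt T$ |
| $1/(1+\kappa^{-z})$ | $\min\{\kappa,\sqrt T\}$ | $\sqrt T+\min\{\kappa^2,(KT)^{2/3},T\}$ |
| $\min\{z,z/\kappa\}$ | $\min\{\kappa,\sqrt T\}$ | $\min\{\kappa\sqrt T,\sqrt{\kappa KT},(KT)^{2/3},T\}$ |

*Moreover, every convex link satisfies $\Phi_R\le R\sqrt T$.*

**Convex links.** A convex loss link is a concave reward link, as in models of saturation. PlateauCB has regret $\widetilde O(d^3\sqrt T)$ for all such links, with no dependence on $K$ or $\kappa$.

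**The logistic link.** After rescaling, the third row is a logistic model whose feedback is flipped with constant probability. For two actions, $\kappa$ costs nothing up to $\kappa=T^{1/4}$. The regret then grows as $\kappa^2$ until $\kappa=T^{1/3}$.

**The worst link for a given slope.** Consider the fourth row with $K\le\kappa\le(KT)^{1/3}$. Here SquareCB with Secantron attains $\sqrt{\kappa KT}$, up to the factors suppressed in the table. Theorem 3 below shows that the factor $\kappa$ in Foster and Rakhlin's bound can be reduced to $\sqrt\kappa$ and no further.

## 3 Optimality and universality

An LPN sample with secret $s\in\mathbb F_2^n$ and bias $\rho$ is a pair $(a,\langle a,s\rangle+e)$. Here $a$ is uniform in $\mathbb F_2^n$, and $e$ is an independent bit with $\mathbb E(-1)^e=\rho$.

**Assumption 1 (LPN).** There is a constant $\rho\in(0,1)$ such that the following holds for every $c<1$ and all large $n$. No randomized circuit of size $2^{n^c}$ distinguishes independent LPN samples with a common uniform secret from uniform pairs with advantage $1/20$.

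The fastest known algorithm takes time $2^{O(n/\log n)}$ (Blum et al., 2003). In the lower bound, a learner is a randomized circuit that may depend arbitrarily on $(\sigma,d,K,T)$ and on the context distribution.

**Theorem 3 (Lower bound).** *Suppose Assumption 1 holds, and fix $\delta\in(0,1)$ and $C>0$. For all large $T$, the following holds for every link, every $2\le K\le T$, and all $R\ge2$ and $d$ with $R^{(\log T)^\delta}\le d\le T$.*

*(a) Every bandit algorithm of size $T^C$ has $\mathrm{Reg}_{\mathsf{CB}}\ge T^{-\delta}\Phi_R$ on some instance.*

*(b) Every regression algorithm of size $T^C$ has $\mathrm{Reg}_{\mathsf{Sq}}\ge T^{-\delta}\Psi_R$ on some instance.*

*The instances have Bernoulli losses and i.i.d. contexts from a known distribution.*

The proof starts from an $\varepsilon$-plateau of height $\Delta$. Almost all features are placed on its flat part, and a hidden fraction of about $\varepsilon/\Delta$ are placed at its far end. We show that an efficient learner cannot detect the hidden features from fewer than about $\varepsilon^{-2}$ labels. If the plateau descends, the learner must either pay about $\Delta$ for each label or forgo about $\min\{K\varepsilon,\Delta\}$ per round. These are the terms of $\Phi_R$.

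The upper and lower bounds use different values of $R$. At the level of exponents this difference almost never matters.

**Corollary 1 (Universality).** *Suppose Assumption 1 holds. Fix any sequence of links and action counts indexed by $T$. For $\gamma\in(0,1)$, let*
$$\varphi(\gamma)=\limsup_{T\to\infty}\frac{\log\Phi_{\exp((\log T)^\gamma)}}{\log T}.$$
*For all but countably many $\gamma$, the least worst-case regret exponent of a polynomial-size algorithm in dimension $d=\lceil\exp((\log T)^\gamma)\rceil$ is $\varphi(\gamma)$, and PlateauCB attains it. The same holds for regression, with $\Psi$ and Secantron.*

**Proof.** The function $\varphi$ is non-decreasing. Theorem 2 gives an exponent of at most $\varphi(\gamma+\delta)$ for every small $\delta>0$. Theorem 3 with $R=\exp((\log T)^{\gamma-\delta})$ gives at least $\varphi(\gamma-\delta)-\delta$. Let $\delta\to0$ at a continuity point of $\varphi$. ∎

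For the links of Proposition 1 there are no exceptional $\gamma$, and the table gives the optimal polynomial-time rates.

**Normalization.** Foster and Rakhlin take $\|\theta^\star\|_2\le1$, which our upper bounds cover. Lower bounds for that normalization follow by applying Theorem 3 to $z\mapsto\sigma(z/\sqrt d)$. For the piecewise linear links this loses only a factor $O(\sqrt d)$. The second and fourth rows, and with them the failure of universality, therefore hold for their class as stated.

## 4 Discussion

For a bounded number of actions, the shape of the link is no statistical obstacle to $\sqrt T$ regret. It is a computational obstacle, and the descending plateau profile measures its size. Our lower bounds are conditional on LPN, and two questions remain.

**Dimension.** We have not determined the optimal polynomial factor in $d$. When $d$ is a fixed power of $T$, both this factor and the gap between the two values of $R$ can affect the exponent.

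**Vanishing noise.** If the link approaches $0$ or $1$, bounded losses have small variance there, and Theorem 3 does not apply. A profile measured in Hellinger distance is a natural candidate for that case.

## A Basic technical results

**Lemma 1.**

(i) Both profiles are non-decreasing in $\varepsilon$ and in $R$.

(ii) $\Delta_R(\varepsilon)\ge\Delta^\downarrow_R(\varepsilon)\ge\min\{\varepsilon,\sigma(1)-\sigma(-1)\}$. Hence $\Psi_R\ge1$ and $\Phi_R\ge\sqrt T$.

(iii) Given an $\varepsilon$-plateau, every smaller height is attained by an $\varepsilon$-plateau in the same direction.

**Proof.** Part (i) follows from monotonicity of $\sigma$. For (ii), any pair of height at most $\varepsilon$ is an $\varepsilon$-plateau, and $\sigma$ is continuous. The bounds on $\Psi_R$ and $\Phi_R$ come from $\varepsilon=T^{-1/2}$. For (iii), move $u$ towards $v$. ∎

**Lemma 2.** Consider two experiments with the same context distribution, in which a procedure adaptively observes at most $M$ conditionally independent Bernoulli labels. Suppose corresponding means differ by at most $g$, and the means in one experiment lie in $[\frac14,\frac34]$. Then the transcripts are within total variation distance $2g\sqrt M$.

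**Proof.** For $\mu\in[\frac14,\frac34]$ and $|\mu'-\mu|\le g$, we have $\mathrm{KL}(\mathrm{Ber}(\mu')\,\|\,\mathrm{Ber}(\mu))\le g^2/(\mu(1-\mu))\le16g^2/3$. Apply the chain rule and Pinsker's inequality. ∎

**Lemma 3.** For every link, every bandit algorithm has worst-case $\mathrm{Reg}_{\mathsf{CB}}\ge\sqrt T/16$, and every regression algorithm has worst-case $\mathrm{Reg}_{\mathsf{Sq}}\ge1/256$.

**Proof.** Choose $u,v$ with $\sigma(v)-\sigma(u)=g:=1/(4\sqrt T)$. Let $\theta^\star$ be $(u,v,0,\dots)$ or $(v,u,0,\dots)$ with equal probability. Give action 1 the first basis vector as its feature, and give all other actions the second. By Lemma 2 the two transcripts are within distance $1/2$, so any guess of the instance errs with probability at least $1/4$. The average regret is thus at least $gT/4$. For regression on the first basis vector, the average error is likewise at least $(g/2)^2T/4$. ∎

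## B Proofs from Section 2

Write $e_{t,a}=f^\star_{t,a}-\widehat y_{t,a}$ and $e_t=e_{t,a_t}$. Let $B=9\lambda\Lambda$, so that $\Lambda B=O(d^2\log^3T)$.

### B.1 Analysis of Secantron

**Lemma 4.** There is an event of probability at least $1-T^{-3}$ on which, provided $\sum_t\omega_t^2\le1$,
$$|\langle\theta^\star-\bar\theta_t,x_{t,a}\rangle|\le w_{t,a}\quad\text{for all }t,a,\tag{1}$$
$$\sum_{t=1}^T\Big(\frac{D_t}\Lambda+\omega_t\Big)\big(|e_t|+D_t\big)\le B.\tag{2}$$

**Proof.** *Step 1: two budgets.* Note that $\eta_t,D_t\in[0,1]$. If $w_t=\|x_t\|_{H_t^{-1}}$, then
$$\eta_tD_t\le4\log\big(1+\tfrac12\eta_tD_t\big)=4\log\frac{\det H_{t+1}}{\det H_t}.$$
Otherwise $w_t=T^{-2}$, and the Lipschitz condition gives $\eta_tD_t\le1/T$. Since $\|\tilde x_t\|_2\le T^2$, we have $H_{T+1}\preceq(1+2dT^5)H_1$. Therefore
$$\sum_t\eta_tD_t\le\Lambda.\tag{3}$$
Let $V=\sum_t\eta_t^2$, and suppose $\sum_t\omega_t^2\le1$. By the definition of $\eta_t$, (3) and Cauchy–Schwarz,
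$$V=\frac1\lambda\sum_t\eta_t\Big(\frac{D_t}\Lambda+\omega_t\Big)\le\frac{1+\sqrt V}\lambda .$$
As $\lambda>2$, this forces $V\le1$, and hence $V\le2/\lambda$.

*Step 2: one round.* Put
$$F_t=\|\theta^\star-\theta_t\|_{H_t}^2,\qquad \tau_t=\langle\theta^\star-\bar\theta_t,\tilde x_t\rangle,\qquad\xi_t=y_t-f^\star_t .$$
The projection is onto a convex set containing $\theta^\star$, so $\|\theta^\star-\bar\theta_t\|^2_{H_t}\le F_t$. Also $\|\tilde x_t\|_{H_{t+1}^{-1}}\le\|\tilde x_t\|_{H_t^{-1}}\le1$, so $\tau_t^2\le F_t$. Expanding the update gives
$$F_{t+1}\le F_t+\eta_t\big(\tfrac12D_t\tau_t^2-2e_t\tau_t\big)-2\eta_t\xi_t\tau_t+\eta_t^2.\tag{4}$$
We claim that whenever $|\tau_t|\le1$,
$$\tfrac12D_t\tau_t^2-2e_t\tau_t\le\frac{2D_t-|e_t|}R.\tag{5}$$
To see this, write $f_t^\star=\sigma(z+\tau_tw_t)$ with $z=\langle\bar\theta_t,x_t\rangle$, and use monotonicity of $\sigma$.

- If $|\tau_t|\ge1/R$, then $e_t\tau_t\ge0$ and $|e_t|\ge D_t/2$. The left side of (5) is at most $-|e_t||\tau_t|\le-|e_t|/R$.
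- If $|\tau_t|<1/R$, then $|e_t|\le D_t/2$. The left side is at most $3D_t/(2R)\le(2D_t-|e_t|)/R$.

*Step 3: the noise.* Let $Z_t=-2\eta_t\xi_t\tau_t\mathbf 1\{F_t\le1\}$. Conditionally on everything before $y_t$, this variable has mean zero and lies in an interval of length $2\eta_t$. By Hoeffding's lemma, $\exp\big(\sum_{i\le t}(\zeta Z_i-\zeta^2\eta_i^2/2)\big)$ is a supermartingale for $\zeta=\lambda/8$. Ville's inequality shows that, with probability at least $1-T^{-3}$,
$$\sum_{i\le t}Z_i\le\frac{\zeta V}2+\frac{3\log T}\zeta\quad\text{for all }t .$$
When $V\le2/\lambda$, the right side is at most $1/4$.

*Step 4: induction.* We have $F_1\le1/4$. If $F_1,\dots,F_t\le1$, then summing (4) and using (3), (5) and Step 3 gives
$$F_{t+1}+\frac1R\sum_{i\le t}\eta_i|e_i|\le\frac14+\frac{2\Lambda}R+\frac14+\frac2\lambda\le\frac45.\tag{6}$$
So $F_t\le1$ for all $t$, which gives (1). Moreover $\sum_t\eta_t(|e_t|+D_t)\le R+\Lambda=9\Lambda$, which is (2). ∎

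**Lemma 5.** We always have $\widehat y_{t,a}-\underline y_{t,a}\le2\Delta_R^\downarrow(D_{t,a})$. If (1) holds, then also $\underline y_{t,a}\le f^\star_{t,a}$ and $|e_{t,a}|\le2\Delta_R(D_{t,a})$.

**Proof.** Drop the indices. The projection ensures $z\in[-1,1]$. Let $u=\max\{z-w,-1\}$. Then $z+(u-z)/R\in[z-w/R,z]$, so $(z,u)$ is a descending $D$-plateau. Thus $\sigma(z)-\sigma(z-w)\le\Delta^\downarrow_R(D)$. In the same way, $\sigma(z+w)-\sigma(z)\le\Delta_R(D)$.

By Lemma 1(ii), $|\widehat y-\sigma(z)|\le D/2\le\Delta_R^\downarrow(D)$. Finally, (1) places $f^\star$ in $[\sigma(z-w),\sigma(z+w)]$. All three claims follow. ∎

### B.2 Proof of Theorem 1

On the event of Lemma 4, Lemma 5 gives
$$|e_t|\le2\Delta_R(D_t)\le2\Psi_R\max\{D_t,T^{-1/2}\}\le2\Lambda\Psi_R\Big(\frac{D_t}\Lambda+\omega_t\Big).$$
Multiplying by $|e_t|$ and applying (2) yields $\sum_te_t^2\le2\Lambda B\Psi_R$. The complementary event contributes at most $T^{-2}$ to the expectation. ∎

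### B.3 Proof of Theorem 2

Define
$$G(\varepsilon)=\sup_{\varepsilon\le\varepsilon'\le1}\frac{\Delta^\downarrow_R(\varepsilon')}{\varepsilon'^2},\qquad P(\varepsilon)=T\min\{K\varepsilon,\Delta^\downarrow_R(\varepsilon)\}.$$
Let $N=\sum_t\chi_t$. Since $\mathbb Ee^N\le e^{2pT}$, with probability at least $1-T^{-3}$ we have $\varepsilon^2N\le2+3\log T\le\lambda$. In that case $\sum_t\omega_t^2\le\frac12(1+\varepsilon^2N/\lambda)\le1$. Let $\mathcal E$ be the intersection of this event with the event of Lemma 4. Its complement contributes at most $2T^{-2}$ to the regret.

Let $a_t^\star$ be an optimal action, and decompose
$$f^\star_{t,a_t}-f^\star_{t,a_t^\star}=e_t+(\widehat y_t-g_t)+(g_t-f^\star_{t,a_t^\star}).$$
We bound the three terms on $\mathcal E$. Note that every $a\in S_t$ has $D_{t,a}\le\varepsilon$, since otherwise $g_{t,a}=\underline y_{t,a}<g_t$.

**First term.** By (2), $\sum_t|e_t|\le2B\sqrt T$.

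**Second term.** We use Lemma 5 in three cases.

- If $a_t=b_t$ and $D_t\le\varepsilon$, the term is zero.
- If $a_t=b_t$ and $D_t>\varepsilon$, it is at most $2\Delta_R^\downarrow(D_t)\le2G(\varepsilon)D_t^2$.
- If $a_t\ne b_t$, then $\chi_t=1$ and $a_t\in S_t$. The term is at most $\widehat y_t-\underline y_t\le2G(\varepsilon)\varepsilon^2$.

By (2), $\sum_tD_t^2\le\Lambda B$. The total is therefore at most $2(\Lambda B+\lambda)G(\varepsilon)$.

**Third term.** If $a_t^\star\notin S_t$, then $g_t\le\underline y_{t,a_t^\star}\le f^\star_{t,a_t^\star}$, and the term is non-positive. If $a_t^\star\in S_t$, then $g_t\le\widehat y_{t,a_t^\star}$, so the term is at most both $|e_{t,a_t^\star}|$ and $2\Delta_R^\downarrow(\varepsilon)$. The total is at most
$$\min\Big\{\sum_t\sum_{a\in S_t}|e_{t,a}|,\ 2T\Delta^\downarrow_R(\varepsilon)\Big\}.$$
The pair $(\chi_t,A_t)$ is drawn after $S_t$ and the errors $e_{t,a}$ are determined. Using (2) on $\mathcal E$, we get
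$$\mathbb E\sum_t\sum_{a\in S_t}|e_{t,a}|=\frac Kp\,\mathbb E\sum_t\chi_t\mathbf 1\{A_t\in S_t\}|e_t|\le KT\varepsilon^2\Big(\frac{2\sqrt\lambda B}\varepsilon+\frac2{T^2}\Big).$$
Since $\sqrt\lambda=O(\Lambda)$, the three bounds together give
$$\mathrm{Reg}_{\mathsf{CB}}\le O(\Lambda B)\big(\sqrt T+G(\varepsilon)+P(\varepsilon)\big).$$

**Tuning.** Choose the largest $\varepsilon\le1$ of the form $2^jT^{-1/2}$, with $j\ge0$ an integer, such that $P(\varepsilon)\le\Phi_R$. The value $j=0$ qualifies, because there $P$ equals the minimum in the definition of $\Phi_R$.

Let $\varepsilon'\in[\varepsilon,1]$. If $\varepsilon'\le1/2$, then $P(2\varepsilon')\ge P(2\varepsilon)>\Phi_R$. The definition of $\Phi_R$ then forces
$$\Delta^\downarrow_R(\varepsilon')\le\Delta_R^\downarrow(2\varepsilon')\le4\varepsilon'^2\Phi_R .$$
If $\varepsilon'>1/2$, the bound $\Delta^\downarrow_R(\varepsilon')\le4\varepsilon'^2\Phi_R$ is trivial. Thus $G(\varepsilon)\le4\Phi_R$. Since also $\sqrt T\le\Phi_R$, the theorem follows. ∎

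**Finite precision.** The algorithms are described in exact arithmetic. On the good event, the iterates, $H_t^{\pm1}$ and $1/w_t$ are polynomially bounded in $T$, and (6) has constant slack. Errors of a sufficiently small inverse polynomial size, with $D$ rounded upwards, therefore change only the constants. The Lipschitz condition lets us tabulate $\sigma$ to that accuracy. Both algorithms are thus polynomial-size circuits, as used in Corollary 1.

### B.4 Proof of Proposition 1

We repeatedly use Lemma 1(ii) and the inequality $\min\{\Delta/\varepsilon^2,T\Delta\}\le\sqrt T\,\Delta/\varepsilon$.

**Convex links.** On $[u,v]$, the average slope over the top $1/R$ fraction is at least the overall average. Hence $\Delta_R^\downarrow(\varepsilon)\le R\varepsilon$ and $\Phi_R\le R\sqrt T$.

**Powers.** The increment over an interval of length $w$ with endpoint $v$ is of order $w(|v|+w)^{m-1}$. Hence $\Delta_R(\varepsilon)=O_m(R^m\varepsilon)$, which gives the first row.

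**Piecewise linear links.** The two slopes have ratio $\kappa$, so $\Delta_R(\varepsilon)\le\min\{1,R\kappa\varepsilon\}$. Conversely, let $w=\min\{1,\kappa\varepsilon\}$. Take $v=\pm w$ on the flatter side, and $u=-v$. This is an $\varepsilon$-plateau of height at least $w/4$, which determines $\Psi_R$ for both links.

For $\min\{z,z/\kappa\}$ this plateau descends. With $\bar K=\min\{K,\kappa\}$, it follows that $\Phi_R$ is within a factor $O(R)$ of
$$\sup_\varepsilon\min\{\kappa/\varepsilon,\ \varepsilon^{-2},\ \bar KT\varepsilon,\ T\}=\min\{\sqrt{\kappa\bar KT},\ (\bar KT)^{2/3},\ T\}.$$
The upper bound here follows by taking weighted geometric means. Equality holds at
$$\varepsilon=\max\Big\{T^{-1/2},\ \min\big\{\sqrt{\kappa/(\bar KT)},(\bar KT)^{-1/3}\big\}\Big\}.$$
The value agrees with the table because $(\kappa T)^{2/3}\ge\min\{\kappa\sqrt T,T\}$.

**The logistic link.** The slope is of order $\kappa^{-|z|}\log\kappa$, and it varies by a factor of at most $e$ over any interval of length $1/\log\kappa$. Let $c>0$ be a small constant. If $\varepsilon\le c/(\kappa R)$, every $\varepsilon$-plateau has $|u-v|\le1/\log\kappa$, so $\Delta_R(\varepsilon)\le eR\varepsilon$. For larger $\varepsilon$ we use $\Delta_R(\varepsilon)\le1$. These two estimates give the upper bounds.

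For the lower bounds, $(1,-1)$ is a descending $\varepsilon_0$-plateau of height $1/2$, for some $\varepsilon_0\le1$ with $\varepsilon_0=O(\kappa^{-1+2/R})=T^{o(1)}/\kappa$. Take $\varepsilon=\max\{\varepsilon_0,T^{-1/2}\}$ for $\Psi_R$, and $\varepsilon=\max\{\varepsilon_0,T^{-1/2},(KT)^{-1/3}\}$ for $\Phi_R$. ∎

## C Proofs from Section 3

### C.1 Parameters

Let $\mathsf h$ be the binary entropy in bits. Choose $\alpha\in(0,1/4)$ with $5\mathsf h(\alpha)\le\delta$, and put
$$W=T^{\mathsf h(\alpha)},\quad\nu=\lceil\alpha\log_2T\rceil,\quad\beta=\lceil(\log T)^{\delta/2}\rceil,\quad n=\nu\beta,\quad r=\lceil\alpha^{-1}\log R\rceil .$$
Since $n=\Theta((\log T)^{1+\delta/2})$, Assumption 1 in dimension $n$ applies to all circuits of size $T^{O(1)}$. Also $2^\nu\le W$ for large $T$.

Choose $\varepsilon$ attaining at least half of the supremum that defines $\Phi_R$ in part (a), or $\Psi_R$ in part (b). Let $\Delta_0$ be $\Delta_R^\downarrow(\varepsilon)$ or $\Delta_R(\varepsilon)$, respectively.

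If $\Delta_0\le W\varepsilon$, then $\Phi_R\le2W\sqrt T$ or $\Psi_R\le2W$, respectively, and Lemma 3 proves the theorem. So assume $\Delta_0>W\varepsilon$. Put
$$k=\lceil\log_2(\Delta_0/\varepsilon)\rceil,\qquad q=2^{-k},\qquad\Delta=\Delta_0/W^2 .$$
As $\Delta_0\le1/2$, we have
$$T^{-1/2}\le\frac\varepsilon{2\Delta_0}\le q\le\frac\varepsilon{\Delta_0},\qquad\nu\le k\le\log_2T.\tag{7}$$
With $x=\alpha/(1-\alpha)$, the binomial theorem gives
$$\#\{c\in\mathbb F_2^k:|c|<\nu\}\le x^{-\alpha\log_2T}(1+x)^{\log_2T}=W.\tag{8}$$
By Lemma 1(iii), there is an $\varepsilon$-plateau $(v,u)$ of height exactly $\Delta$. In part (a) we take it to be descending.

### C.2 The instances

View a secret $s\in\mathbb F_2^n$ as a polynomial of degree less than $\nu$ over $\mathbb F_{2^\beta}$. For large $T$ we have $2^\beta\ge k$. Evaluation at $k$ distinct points defines $\mathbb F_2$-linear maps $L_1,\dots,L_k:\mathbb F_2^n\to\mathbb F_2^\beta$, any $\nu$ of which determine $s$.

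A *system* is a tuple $X=(a_j,b_j)_{j\le k}\in(\mathbb F_2^\beta\times\mathbb F_2)^k$. We read the triple $(j,a_j,b_j)$ as the equation $\langle a_j,L_js\rangle=b_j$. The *residual* $z=z_s(X)\in\mathbb F_2^k$ has entries $z_j=b_j+\langle a_j,L_js\rangle$. For a uniform system, the residual is uniform.

Let $\mathbf e_{(j,a,b)}$ be standard basis vectors indexed by equations, and define
$$\phi(X)=\Big(\frac1k\sum_{j=1}^k\mathbf e_{(j,a_j,b_j)}\Big)^{\otimes r}.$$
The coordinates of $\phi$ are indexed by $r$-tuples of equations. Let $\theta_s$ have entry $u$ at the tuples all of whose equations hold for $s$, and entry $v$ elsewhere. Let $\theta_\varnothing$ have entry $v$ everywhere. Then
$$\langle\theta_s,\phi(X)\rangle=v+(u-v)\Big(1-\frac{|z|}k\Big)^r,\qquad\langle\theta_\varnothing,\phi(X)\rangle=v.\tag{9}$$

Append one more coordinate, on which $\phi$ vanishes, and call its basis vector the *safe feature*. In every parameter vector, set this coordinate to a fixed point at which $\sigma$ equals $(\sigma(u)+\sigma(v))/2$.

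All features have $\ell_1$ norm one, and all parameters have $\ell_\infty$ norm at most one. The constraints of Section 1.1 therefore hold. For large $T$, the dimension is
$$(k2^{\beta+1})^r+1=R^{O(\beta/\alpha)}\le R^{(\log T)^\delta},$$
and we pad with zeros to reach $d$.

The *label* of $X$ is Bernoulli with mean $\sigma(\langle\theta^\star,\phi(X)\rangle)$. Write $\mathbb P_s$ and $\mathbb P_\varnothing$ for the laws under $\theta^\star=\theta_s$ and $\theta^\star=\theta_\varnothing$.

### C.3 Indistinguishability

**Lemma 6.** Consider a test of size $T^{O(1)}$ that sees at most $T^2$ independent uniform systems, and adaptively requests the labels of at most $M_0:=1/(80\varepsilon)^2$ of them. For large $T$,
$$\big|\mathbb E_s\mathbb P_s(\text{accept})-\mathbb P_\varnothing(\text{accept})\big|\le1/5 .$$

**Proof.** *Step 1: approximating the mean.* Define $h:\mathbb F_2^k\to\mathbb R$ by
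$$h(z)=\Big[\sigma\Big(v+(u-v)\big(1-\tfrac{|z|}k\big)^r\Big)-\sigma(v)\Big]\mathbf 1\{|z|<\nu\}.$$
If $|z|\ge\nu$, then $(1-|z|/k)^r\le e^{-\alpha r}\le1/R$. By (9) and the plateau condition, the mean label under $\mathbb P_s$ is therefore always within $\varepsilon$ of $\sigma(v)+h(z)$.

Expand $h(z)=\sum_c\widehat h(c)(-1)^{\langle c,z\rangle}$, where $\widehat h(c)=q\sum_zh(z)(-1)^{\langle c,z\rangle}$. Since $|h|\le\Delta$, (8) gives $|\widehat h(c)|\le qW\Delta$. By (8) again and (7), the terms with $|c|<\nu$ contribute at most $qW^2\Delta\le\varepsilon$ in total. So, for every $X$, the mean label is within $2\varepsilon$ of
$$\tilde f_s(X)=\sigma(v)+\sum_{|c|\ge\nu}\widehat h(c)(-1)^{\langle c,z_s(X)\rangle}.$$

*Step 2: simulating $\tilde f_s$.* We turn each challenge pair $(a,b)\in\mathbb F_2^n\times\mathbb F_2$ into a labeled system. First draw $c\in\mathbb F_2^k$ uniformly.

- If $|c|<\nu$, draw $X$ uniformly and give it a $\mathrm{Ber}(\sigma(v))$ label.
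- If $|c|\ge\nu$, draw $(a_j)_j$ uniformly subject to $\sum_jc_jL_j^\top a_j=a$, and draw $(b_j)_j$ uniformly. Give $X$ a Bernoulli label with mean
$$\sigma(v)+\frac{\widehat h(c)}{q\rho}\,(-1)^{b+\sum_jc_jb_j}.$$

This mean lies in $[0,1]$, because $|\widehat h(c)|/(q\rho)\le1/(2W\rho)\le1/4$ for large $T$.

When $|c|\ge\nu$, the map $s\mapsto(c_jL_js)_j$ is injective, so its transpose is surjective. The constraint can therefore be solved and sampled by linear algebra. Since $a$ is uniform, $X$ is uniform given $c$. Hence $X$ is uniform and independent of $c$.

If the challenge is uniform, then $b$ is an independent fair bit. The label then has mean $\sigma(v)$ given $X$, and we have simulated $\mathbb P_\varnothing$ exactly.

If instead $b=\langle a,s\rangle+e$, then
$$b+\sum_jc_jb_j=\sum_jc_j\big(\langle a_j,L_js\rangle+b_j\big)+e=\langle c,z_s(X)\rangle+e,$$
where $e$ is independent of $(X,c)$. Averaging over $e$ and $c$ shows that the label has mean $\tilde f_s(X)$ given $X$.

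*Step 3: conclusion.* Run the test on independently simulated systems, revealing labels only on request. In the LPN case, Lemma 2 shows that its transcript is within distance $4\varepsilon\sqrt{M_0}=1/20$ of its transcript under $\mathbb P_s$.

The simulator uses $O(T)$ distinct probabilities. We hard-wire them to $O(\log T)$ bits, at a cost of $o(1)$ in total variation. The resulting distinguisher has size $T^{O(1)}$, so its advantage is less than $1/20$. The difference in the statement is thus at most $1/10+o(1)$. ∎

### C.4 Proof of Theorem 3(a)

Let $K'=\min\{K-1,2^k\}$. In each round, give $K'$ *risky* actions the features of independent uniform systems. Give the remaining actions the safe feature, whose mean loss is $\sigma(v)-\Delta/2$. Put
$$M=\min\{M_0,\ K'qT/8\}.$$
Consider the test that runs the bandit algorithm and accepts as soon as it attempts more than $M$ risky plays. The test generates the safe losses itself, and it requests at most $M_0$ labels.

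Under $\mathbb P_\varnothing$, each risky play costs $\Delta/2$. On acceptance, the gaps of the played actions therefore sum to at least $\Delta M/2$.

Under $\mathbb P_s$, call a round *good* if some risky action has residual zero. By (9), that action has mean loss $\sigma(v)-\Delta$, so a safe play in a good round costs $\Delta/2$. Rounds are good independently, with probability $1-(1-q)^{K'}\ge K'q/2$. Since $qT\ge\sqrt T$, Chebyshev's inequality shows that with probability $1-o(1)$ there are at least $K'qT/4\ge2M$ good rounds. If this happens and the test rejects, the gaps again sum to at least $\Delta M/2$.

Suppose the regret were at most $\Delta M/8$ on all these instances. Gaps are non-negative, so Markov's inequality would give $\mathbb P_\varnothing(\text{accept})\le1/4$, and $\mathbb P_s(\text{accept})\ge3/4-o(1)$ for every $s$. This contradicts Lemma 6.

By (7), $K'q\ge\frac14\min\{K\varepsilon/\Delta_0,1\}$. Some instance therefore has regret at least
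$$\frac{\Delta M}8=\Omega(W^{-2})\min\Big\{\frac{\Delta_0}{\varepsilon^2},\ KT\varepsilon,\ T\Delta_0\Big\}=\Omega(W^{-2}\Phi_R).$$
Since $W\le T^{\delta/5}$, this exceeds $T^{-\delta}\Phi_R$ for large $T$. ∎

### C.5 Proof of Theorem 3(b)

Present the features of independent uniform systems. Let $M=\lfloor M_0\rfloor\le T$. Since $\varepsilon<1/W$, (7) gives $Mq=\Omega(1/(\varepsilon\Delta_0))\to\infty$. Put $E=\Delta^2Mq/8$. Consider the test that runs the regression algorithm for $M$ rounds and accepts if
$$\sum_{t\le M}(\widehat y_t-\sigma(v))^2>E .$$
Under $\mathbb P_\varnothing$, acceptance means that the algorithm's squared error exceeds $E$.

Under $\mathbb P_s$, with probability $1-o(1)$ at least $Mq/2$ of the first $M$ systems have residual zero. In that case $\sum_{t\le M}(f_t^\star-\sigma(v))^2\ge4E$. If the test also rejects, the triangle inequality shows that the algorithm's squared error is at least $(2\sqrt E-\sqrt E)^2=E$.

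As in part (a), Markov's inequality and Lemma 6 imply that some instance has expected error at least
$$\frac E4=\Omega\Big(\frac{\Delta_0^2}{W^4}\cdot\frac1{\varepsilon\Delta_0}\Big)=\Omega(W^{-4}\Psi_R).$$
This exceeds $T^{-\delta}\Psi_R$ for large $T$. ∎
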